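# On total dependent generalized sensitivity indices with an estimated dependency function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The total dependent generalized sensitivity index of a subset of inputs conditions on the innovation of a dependency function. Its known asymptotic distributions treat that function as given. We ask what happens when it is fitted to data and the model is merely measurable, with at most exponential growth in the normal scores of the inputs. For a Gauss copula with known continuous margins, we prove that the total index of $p$ inputs is differentiable at almost every correlation matrix. The exceptional set has Hausdorff codimension at least $p-1$, and this bound is attained. Outside that set, every root-$N$ asymptotically normal estimator of the correlations gives an asymptotically normal index, with an additional variance term. For bounded models with variance bounded below, the minimax risk of order $s$ from $N$ observations, integrated over the correlation matrix, is of order $N^{-\min(s,p)/2}$. Differentiability also holds in an infinite-dimensional space of smooth nonlinear dependency functions, at almost every linear shear of any given one.

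**Keywords and phrases:** Copulas, Dependent multivariate sensitivity analysis, Empirical dependency functions, Minimax rates, Projection theorems.

## 1. Introduction

Sensitivity analysis with dependent inputs is often carried out by writing $\mathbf X_{\sim u}=r(\mathbf X_u,\mathbf Z)$, where $r$ is a dependency function and the innovation $\mathbf Z$ is independent of $\mathbf X_u$ ([12, 10, 9]). The total effect of $\mathbf X_u$ is then the variability left in the output when $\mathbf Z$ is held fixed. Lamboni ([9]) defines in this way dependent generalized sensitivity indices (dGSIs) for every subset of inputs. That paper explains how to fit $r$ to data, for instance by inverting Kendall's tau in a Gauss copula, but derives the asymptotic distributions with $r$ known. Does asymptotic normality survive the fitting?

For first-order indices under a Gauss copula, the answer is easy, because the correlations enter only through a smooth density. Hart and Gremaud ([5, 6]) differentiate classical first-order and total Sobol' indices with respect to the input density, and there too the conditioning variables stay fixed. For the total dGSI, a change of $r$ changes the conditioning σ-field, and a formal derivative falls on the model. The theory of generated regressors ([3, 11]) handles such changes by assuming differentiable regression functions. The indices of [9] require only moments, and they are meant to apply to indicators and other rough outputs as well.

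In this paper, we show that smoothness of the model can be dispensed with, outside an exceptional set of dependency functions. For measurable models of at most exponential growth, we prove Fréchet differentiability under smooth nonlinear perturbations, at almost every shear of a smooth dependency function. For the Gauss copula with known continuous margins, we determine the largest possible dimension of the exceptional set, the asymptotic distribution outside it, and the integrated minimax rates for bounded models. These rates depend on the size of the subset: the worst-case integrated root mean squared error is of order $N^{-1/4}$ for one input and $N^{-1/2}$ for two or more.

The proofs build on a classical fact: integration over parallel planes smooths a function for most directions of the planes ([13, 8, 15]). The use of Frostman measures to bound exceptional sets is due to Kaufman and Falconer ([8, 1]), and our frequency splitting is modelled on velocity averaging ([2]). The projection theorems describe regularity in the projected variable for a fixed direction. We need differentiability with respect to the direction itself, including perturbations that bend the planes. To our knowledge, this has not been established before.

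Section 2 sets up the indices, and Section 3 studies their differentiability. Section 4 gives the asymptotic distributions and the minimax rates. Section 5 contains analytical test cases, and Section 6 concludes.

### General notation

After relabelling, $u=\{1,\dots,p\}$ with $1\le p\le d-1$, and $q=d-p$. Points of $\mathbb R^d$ are written $w=(x,z)\in\mathbb R^p\times\mathbb R^q$, with dual variables $(\eta,\zeta)$. We use $\widehat F$ for the unitary Fourier transform, $H^r$ for the $L^2$ Sobolev spaces and $\varphi_k$ for the standard normal density on $\mathbb R^k$. For a vector $a$, we put $\langle a\rangle=(1+|a|^2)^{1/2}$ and $a^{\otimes2}=aa^T$. Hausdorff dimension is written $\dim$. Positive constants $c,C$ may change from line to line.

## 2. Dependency maps and total indices

Each input may first undergo a fixed increasing transformation, which we absorb in the model. We assume that

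(A1): $f:\mathbb R^d\to\mathbb R^n$ is Borel measurable, is not almost everywhere constant, and satisfies $|f(w)|\le C\exp(C|w|)$.

This covers all bounded non-constant models, and polynomial models of normal or lognormal inputs.

Let $\mathcal E$ be the space of $C^{p+4}$ maps of $\mathbb R^d$ of the form $e(x,z)=(e^x(x),e^z(x,z))$ with
$$\|e\|:=|e(0)|+\max_{1\le j\le p+4}\ \sup_w|D^je(w)|<\infty,$$
where derivatives carry operator norms.

**Definition 1** A *dependency map* is a diffeomorphism $\Psi$ of $\mathbb R^d$ such that $\Psi$ and $\Psi^{-1}$ belong to $\mathcal E$.

Dependency maps form a group, which contains $\mathrm{id}+e$ when $\|e\|\le1/2$. It also contains the *shears*
$$S_B(x,z):=(x,z+Bx),\qquad B\in\mathbb R^{q\times p}.$$

Let $\mathbf X=\Psi(\mathbf V,\mathbf Z)$ with $(\mathbf V,\mathbf Z)$ standard normal on $\mathbb R^p\times\mathbb R^q$. Then $\mathbf X_u$ is a bijective function of $\mathbf V$, so $\Psi$ defines a dependency function with innovation $\mathbf Z$. Put $g=f\circ\Psi$ and $h(z)=\mathbb E[g(\mathbf V,z)]$. The output covariance and the total-effect covariance are
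$$\Sigma(\Psi)=\mathbb V[g(\mathbf V,\mathbf Z)],\qquad \Sigma_u^{tot}(\Psi)=\mathbb E[g(\mathbf V,\mathbf Z)^{\otimes2}]-\mathbb E[h(\mathbf Z)^{\otimes2}].\tag{1}$$
The total indices of the first and second types are ([9])
$$dGSI^1_{T_u}=\frac{\mathrm{Tr}(\Sigma_u^{tot})}{\mathrm{Tr}(\Sigma)},\qquad dGSI^2_{T_u}=\frac{\|\Sigma_u^{tot}\|_F}{\|\Sigma\|_F}.$$
Both lie in $[0,1]$. We write $T=\mathcal I(\Sigma_u^{tot},\Sigma)$ for either of them.

**Definition 2** A function $\Gamma$ of the dependency map is *differentiable at* $\Psi$ if, for some bounded linear map $\dot\Gamma$ on $\mathcal E$,
$$\Gamma(\Psi\circ(\mathrm{id}+e))=\Gamma(\Psi)+\dot\Gamma(e)+o(\|e\|).$$

### 2.1. Case of the Gauss copula

With known continuous margins, we pass to normal scores, so that $\mathbf X\sim\mathcal N(0,R)$. The positive definite correlation matrices form an open subset $\mathcal R$ of $\mathbb R^{d_*}$, where $d_*=d(d-1)/2$. The dependency map of [9, Lemma 1] is the Cholesky factor $L_R$, and we write $T(R)$ for $T(L_R)$. We have
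$$L_R=S_{B(R)}\Delta_R,\qquad B(R)=R_{\sim u,u}R_{u,u}^{-1},\tag{2}$$
with $\Delta_R$ block diagonal. The entries of $B(R)$, together with the off-diagonal entries of $R_{u,u}$ and $R_{\sim u,\sim u}$, form smooth coordinates on $\mathcal R$. We write them as $(b,\varrho)$, where $b\in\mathbb R^p$ is the first row of $B(R)$.

**Remark 1** The covariance $\Sigma(R)$ is smooth in $R$, by differentiation under the integral sign. So is the first-order covariance, which involves the integral of $f(x,y)f(x,y')^T$ against a nondegenerate Gaussian density. The total-effect covariance involves pairs $(x,y),(x',y')$ on the subspace $y-Bx=y'-Bx'$. The laws of these pairs for different $B$ are mutually singular, so the same argument is not available.

## 3. Differentiability of the total indices

### 3.1. A criterion

Call $P\in C^\infty(\mathbb R^d)$ a *tempered factor* if each of its derivatives, including $P$ itself, has a bound of the form $C\exp(C|w|)$. An example is $\exp(c\langle Lw\rangle)$ with $L$ linear. For $0\le\delta\le1/2$ and $F\in L^2(\mathbb R^d)$, scalar or vector valued, define
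$$\kappa_\delta(\eta,\zeta):=\frac{1+\delta^2|\zeta|^2}{1+\delta^2|\zeta|^2+|\eta|^2},$$
$$J(F):=\int\langle\zeta\rangle\,\kappa_0^p\,|\widehat F|^2,\qquad Q_\delta(F):=\int\min(1,\delta\langle\zeta\rangle)^2\,\kappa_\delta^p\,|\widehat F|^2 .$$
Both $\kappa_\delta$ and $Q_\delta$ are nondecreasing in $\delta$.

**Definition 3** The function $F$ is *regular* if $J(F)<\infty$ and $Q_\delta(F)=o(\delta)$ as $\delta\to0$.

Regularity limits the part of $F$ that oscillates rapidly in the innovation while varying slowly in $x$.

**Lemma 1** Let $g=PF$ be real valued, with $P$ a tempered factor and $F\in L^2$. Put
$$G(e):=\int\Big(\int g(w+e(w))\,\varphi_p(x)\,dx\Big)^2\varphi_q(z)\,dz .$$

(i) If $\|e\|\le\delta\le1/2$, then
$$|G(e)-G(0)|\le C\int\min(1,\delta\langle\zeta\rangle)\,\kappa_\delta^p\,|\widehat F|^2,$$
where $C$ depends only on $d$ and the growth bounds of $P$.

(ii) If $F$ is regular, then $G$ is Fréchet differentiable at $0\in\mathcal E$.

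**Proof.** See Appendix A. □

**Lemma 2** For $F\in L^2$, the set $\mathcal N(F)$ of matrices $B$ for which $F\circ S_B$ is not regular has Lebesgue measure zero, and $\dim\mathcal N(F)\le pq-p+1$. It is empty if $F\in H^{1/2}$.

**Proof.** See Appendix B. □

### 3.2. Main results

**Theorem 1** Assume (A1), and let $\Psi$ be any dependency map. Then $\Sigma$, $\Sigma_u^{tot}$ and both total indices are differentiable at $\Psi\circ S_B$ for all $B$ outside a Lebesgue null set of dimension at most $pq-p+1$.

**Proof.** See Appendix C. □

Thus, after a single null set of shears is removed, the expansion holds uniformly over all directions of the infinite-dimensional space $\mathcal E$. For the Gauss copula, the size of the exceptional set can be determined exactly.

**Theorem 2** Consider the Gauss copula, and assume (A1).

(i) There is a Lebesgue null set $\mathcal N_f\subset\mathcal R$, with $\dim\mathcal N_f\le d_*-p+1$, such that $\Sigma_u^{tot}$ and $T$ are differentiable at $L_R$ for every $R\notin\mathcal N_f$. In particular, they are differentiable at such $R$ as functions on $\mathcal R$.

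(ii) If $f\exp(-c\langle\cdot\rangle)\in H^{1/2}$ for some $c$, then one can take $\mathcal N_f=\emptyset$.

(iii) For all $d$ and $p$, there is a bounded continuous scalar model for which the set where $R\mapsto T(R)$ is not differentiable has dimension $d_*-p+1$.

**Proof.** See Appendix D. □

Section 5.1 shows that the exponent $1/2$ in Point (ii) cannot be lowered.

**Remark 2** Suppose that $T$ is differentiable at $\Psi$, and that $\widehat\Psi_N=\Psi\circ(\mathrm{id}+\widehat e_N)$ with $\|\widehat e_N\|=O_P(\delta_N)$ and $\delta_N\to0$. Then
$$T(\widehat\Psi_N)-T(\Psi)=\dot T(\widehat e_N)+o_P(\delta_N).$$
The fit may be nonparametric. It may also include the location and scale parameters of normal or lognormal margins, which give affine perturbations.

## 4. Estimators based on an empirical dependency function

### 4.1. Asymptotic distributions

We keep the Gauss copula and assume that

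(A2): $\widehat R_N$ takes values in $\mathcal R$, and $\sqrt N(\widehat R_N-R)\xrightarrow{\mathcal D}\mathcal N(0,\Xi)$.

The inversions of Kendall's tau and Spearman's rho satisfy (A2), once replaced by the identity whenever they are not positive definite.

Let $(\mathbf V_i,\mathbf Z_i,\mathbf V_i',\mathbf Z_i')$, $i=1,\dots,m$, be independent standard normal vectors, independent of the data. With $g_R=f\circ L_R$, put
$$Y_{R,i}:=\tfrac12\Big([g_R(\mathbf V_i,\mathbf Z_i)-g_R(\mathbf V_i',\mathbf Z_i)]^{\otimes2},\ [g_R(\mathbf V_i,\mathbf Z_i)-g_R(\mathbf V_i',\mathbf Z_i')]^{\otimes2}\Big).$$
This pair is unbiased for $(\Sigma_u^{tot}(R),\Sigma(R))$ ([7, 9]). The Monte Carlo estimator of the index is
$$\widehat T_m(R):=\mathcal I\Big(\frac1m\sum_{i=1}^mY_{R,i}\Big).$$
Let $\sigma^2_{MC}:=\mathbb V[\nabla\mathcal I(\mathbb EY_{R,1})\cdot Y_{R,1}]$, with the value $0$ when $\Sigma_u^{tot}(R)=0$.

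**Theorem 3** Assume (A1)-(A2) and $R\notin\mathcal N_f$. Let $m,N\to\infty$ with $m/N\to\gamma\in[0,\infty)$.

(i) We have
$$\sqrt m\big(\widehat T_m(\widehat R_N)-T(R)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\ \sigma_{MC}^2+\gamma\,\nabla T(R)^T\,\Xi\,\nabla T(R)\big).$$

(ii) For every direction $H\in\mathbb R^{d_*}$,
$$m^{1/4}\big[\widehat T_m(\widehat R_N+m^{-1/4}H)-\widehat T_m(\widehat R_N)\big]\xrightarrow{P}\nabla T(R)\cdot H.$$

**Proof.** See Appendix E. □

Point (ii) estimates the gradient in the additional variance term from model runs alone.

### 4.2. Minimax rates

Let $K\subset\mathcal R$ be compact with non-empty interior. Let $\mathcal F$ be the class of Borel models with $|f|\le1$ and $\mathrm{Tr}\,\Sigma(R)\ge1/4$ on $K$. We observe $N$ independent copies of $\mathbf X\sim\mathcal N(0,R)$. An estimator $\widetilde T$ may use complete knowledge of $f$, so Monte Carlo error plays no role.

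**Theorem 4** Let $1\le s<\infty$. The following statements hold for all large $N$.

(i) There are constants $c,C$, depending only on $K,d,p,n,s$, such that
$$cN^{-\min(s,p)/2}\le\sup_{f\in\mathcal F}\inf_{\widetilde T}\int_K\mathbb E_R|\widetilde T-T(R)|^s\,dR\le CN^{-\min(s,p)/2}.$$
The upper bound is attained by $T(\widehat R_N)$, where $\widehat R_N$ is a point of $K$ nearest to the empirical second-moment matrix.

(ii) Uniform consistency is impossible:
$$\sup_{f\in\mathcal F}\inf_{\widetilde T}\sup_{R\in K}\mathbb E_R|\widetilde T-T(R)|\ge1/8.$$

**Proof.** See Appendix F. □

## 5. Analytical test cases

### 5.1. Threshold model ($d=2$, $n=1$)

Let $f(\mathbf X)=\mathrm{sign}(X_2)$, $u=\{1\}$, and let $\rho$ be the correlation. Two copies of $X_2$ that share their innovation have correlation $1-\rho^2$. Sheppard's formula gives
$$T(\rho)=\frac2\pi\arccos(1-\rho^2)=\frac{2\sqrt2}{\pi}|\rho|+o(|\rho|).$$
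For $\rho\ne0$, the additional variance is $16\gamma\Xi/(\pi^2(2-\rho^2))$. At $\rho=0$, the limit of $\sqrt N\,T(\widehat\rho_N)$ is half-normal when $\Xi>0$. Independence is therefore an exceptional point for this model, although $f\exp(-\langle\cdot\rangle)\in H^r$ for every $r<1/2$.

### 5.2. Oscillating model ($d\ge2$, $n=1$)

Let $f_\lambda(\mathbf X)=\sin(\lambda(X_{p+1}-b_0\cdot\mathbf X_u))$. The residual $W=X_{p+1}-b\cdot\mathbf X_u$ is a multiple of $Z_1$. Put $\sigma_0^2=\mathbb V[W]$ and $\sigma_1^2=(b-b_0)^TR_{u,u}(b-b_0)$. Since $\mathbb E[f_\lambda\mid\mathbf Z]=\exp(-\lambda^2\sigma_1^2/2)\sin(\lambda W)$, we obtain
$$\Sigma=\frac{1-\exp(-2\lambda^2(\sigma_0^2+\sigma_1^2))}2,\qquad T=1-\exp(-\lambda^2\sigma_1^2)\,\frac{1-\exp(-2\lambda^2\sigma_0^2)}{2\Sigma}.\tag{3}$$
For large $\lambda$, the index is close to one except in a tube of radius of order $1/\lambda$ around $\{b=b_0\}$. This tube has codimension $p$, which explains the exponent in Theorem 4.

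### 5.3. A smooth family with a nowhere differentiable index ($d=2$, $n=1$)

The shears in Theorem 1 cannot be replaced by an arbitrary smooth family. Take $\Psi_\theta(x,z)=(x,z+\theta\phi(x))$, where $\phi$ is smooth, equals $0$ for $x\le-1$ and equals $1$ for $x\ge1$. Let
$$f(x,y)=\mathbb 1_{\{|x|\ge1\}}k(y),\qquad k(y)=\sum_{j\ge1}2^{-j/4}\cos(2^jy).$$
Then $h(z)=\mathbb P(V\ge1)[k(z)+k(z+\theta)]$. Every term in (1) is smooth in $\theta$, except a nonzero multiple of
$$\mathbb E[k(Z)k(Z+\theta)]=\tfrac12\sum_{j\ge1}2^{-j/2}\cos(2^j\theta)+\text{a smooth function}.$$
The remainder is smooth because its coefficients contain the factors $\exp(-(2^i\pm2^j)^2/2)$ with $2^i\pm2^j\ne0$. The displayed series is nowhere differentiable ([4]), and hence so is $\theta\mapsto T(\Psi_\theta)$.

## 6. Conclusion

For a Gauss copula with known continuous margins, total dGSIs remain asymptotically normal after fitting the dependency function, at almost every correlation matrix and without smoothness of the model. The restriction to almost every matrix is necessary. Both the largest exceptional set and the integrated minimax rate are governed by the number of inputs in the subset.

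Structured families of correlation matrices may lie inside the exceptional set, unless Theorem 2(ii) applies. We have not treated Student copulas, or margins estimated by empirical distribution functions. Section 5.3 shows that an extension to other parametric families needs a condition on how the parameters move the innovation.

## Appendix A  Proof of Lemma 1

**Step 1: integrals over fibres.** Let $\Theta=\mathrm{id}+e$ with $\|e\|\le\delta\le1/2$, where $\delta=0$ is allowed. Define
$$A_\Theta[v,F](z):=\int F(\Theta(x,z))\,v(x,z)\,dx,\qquad |v|_j:=\max_{|\alpha|\le j}\sup_w\langle x\rangle^d|\partial^\alpha v(w)|.$$
We claim that, for $0\le j\le p$,
$$\|A_\Theta[v,F]\|_2^2\le C|v|_j^2\int\kappa_\delta^j|\widehat F|^2.\tag{4}$$
For $j=0$, use the Cauchy-Schwarz inequality in $x$ and $|\det D\Theta|\ge2^{-d}$. By this case and density, we may assume in Steps 1-2 that $\widehat F$ has compact support. Then $F$ is smooth with bounded derivatives.

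For such a function $U$, the chain rule gives
$$(D_xU)\circ\Theta=\big[D_x(U\circ\Theta)-((D_zU)\circ\Theta)\,D_xe^z\big](I+De^x)^{-1}.$$
Integrate the first term by parts, and use that $D_xe^z$ and its derivatives are $O(\delta)$. We get
$$A_\Theta[v,\partial_{x_i}U]=A_\Theta[v_i,U]+\sum_kA_\Theta[v_{ik},\delta\,\partial_{z_k}U],\tag{5}$$
with $|v_i|_{j-1}+|v_{ik}|_{j-1}\le C|v|_j$. Now write $F=U_0+\sum_i\partial_{x_i}U_i$, where
$$\widehat U_0=\kappa_\delta\widehat F,\qquad\widehat U_i=\frac{-\mathrm i\,\eta_i\,\widehat F}{1+\delta^2|\zeta|^2+|\eta|^2}.$$
The Fourier transforms of $U_0$, $U_i$ and $\delta\,\partial_{z_k}U_i$ are all bounded in modulus by $\kappa_\delta^{1/2}|\widehat F|$. Hence (5) and the case $j-1$ give the case $j$.

**Step 2: frequency weights.** For $\lambda\ge1$, put $m_\lambda(\zeta)=\min(1,\langle\zeta\rangle/\lambda)$. We claim that
$$\int m_\lambda^2\,\big|\widehat{A_\Theta[v,F]}\big|^2d\zeta\le C|v|_{p+1}^2\int m_\lambda^2\,\kappa_\delta^p\,|\widehat F|^2.\tag{6}$$
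Split $F=F_1+F_2$ with $\widehat F_1=\widehat F\,\mathbb 1_{\{\langle\zeta\rangle\le\lambda\}}$. For $F_2$, bound $m_\lambda$ by $1$ on the left and apply (4). For $F_1$, the left side is at most $\lambda^{-2}\|A_\Theta[v,F_1]\|_{H^1}^2$. Since $e^x$ does not depend on $z$,
$$\partial_{z_k}A_\Theta[v,F_1]=A_\Theta[\partial_{z_k}v,F_1]+\sum_lA_\Theta[v\,\partial_{z_k}\Theta^z_l,\ \partial_{z_l}F_1].$$
Applying (4) with $j=p$ to each term proves (6).

**Step 3: derivatives along a segment.** Let $\delta>0$. For $0\le t\le1$, put
$$\Theta_t=\mathrm{id}+te,\qquad v_t=(P\circ\Theta_t)\,\varphi_p(x)\varphi_q(z)^{1/2},\qquad H_t=A_{\Theta_t}[v_t,F].$$
Then $G(te)=\|H_t\|_2^2$. With $\beta_t=(D\Theta_t)^{-1}e$, we have $\partial_t(F\circ\Theta_t)=\beta_t\cdot\nabla(F\circ\Theta_t)$ for smooth $F$. Integration by parts in $x$ gives
$$\partial_tA_{\Theta_t}[v_t,F]=A_{\Theta_t}[\partial_tv_t-\mathrm{div}(v_t\beta_t),F]+\sum_k\partial_{z_k}A_{\Theta_t}[v_t\beta^z_{t,k},F].\tag{7}$$
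Apply the same identity to the new amplitudes. For $j=0,1,2$, this yields
$$\partial_t^jH_t=\delta^j\sum_{|\alpha|\le j}\partial_z^\alpha A_{\Theta_t}[v_{t,j,\alpha},F],\qquad|v_{t,j,\alpha}|_{p+1}\le C.\tag{8}$$
To check the bound, note that each term of $\delta^jv_{t,j,\alpha}$ contains at least $j$ factors among the entries of $e,De,D^2e,D^3e$. Each of these factors is $O(\delta\langle w\rangle)$, and remains so after up to $p+1$ further differentiations. The Gaussian factor absorbs the powers of $\langle w\rangle$ and the growth of $P$.

By (4) with $j=0$ and density, $t\mapsto H_t$ is $C^2$ with values in $H^{-2}$ for every $F\in L^2$, and (8) still holds.

Let $a_t(\zeta)$ be the sum of the moduli of the Fourier transforms of all the functions $A_{\Theta_t}[v_{t,j,\alpha},F]$. By (8), and by (6) applied with $te$ and $t\delta$,
$$|\partial_t^j\widehat H_t|\le(\delta\langle\zeta\rangle)^ja_t,\qquad\int m_\lambda^2a_t^2\le C\int m_\lambda^2\,\kappa_{t\delta}^p\,|\widehat F|^2.\tag{9}$$
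For $2\le L\le\infty$, the integral $\int_1^Lm_\lambda^2\,d\lambda$ lies between $\frac12\min(\langle\zeta\rangle,L)$ and $2\min(\langle\zeta\rangle,L)$. Integrating (9) over $\lambda$ at $t=0$ therefore gives
$$\int\min(\langle\zeta\rangle,L)\,a_0^2\le C\int\min(\langle\zeta\rangle,L)\,\kappa_0^p\,|\widehat F|^2.\tag{10}$$

**Step 4: the expansion.** Write $G(te)=G_<(t)+G_>(t)$, by splitting $\int|\widehat H_t|^2$ at $\langle\zeta\rangle=1/\delta$. Taking $\lambda=1/\delta$ in (9) gives
$$0\le G_>(t)\le CQ_\delta(F),\qquad|G_<''(t)|\le4\int_{\langle\zeta\rangle\le1/\delta}(\delta\langle\zeta\rangle)^2a_t^2\le CQ_\delta(F).$$
Taylor's formula now shows that
$$|G(e)-G(0)-G_<'(0)|\le CQ_\delta(F).\tag{11}$$
Also $|G_<'(0)|\le2\delta\int\min(\langle\zeta\rangle,1/\delta)\,a_0^2$. Point (i) follows from (10) and (11).

For Point (ii), take $\delta=\|e\|$ and define
$$\dot G(e):=2\,\mathrm{Re}\int\overline{\widehat H_0}\ \partial_t\widehat H_t\big|_{t=0}\,d\zeta.$$
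By (10) with $L=\infty$, this integral converges absolutely and $|\dot G(e)|\le C\delta J(F)$. By (7), it is linear in $e$. Moreover,
$$|\dot G(e)-G_<'(0)|\le C\delta\,J(F)^{1/2}\Big(\int_{\langle\zeta\rangle>1/\delta}\langle\zeta\rangle|\widehat H_0|^2\Big)^{1/2}=o(\delta),$$
because $H_0$ belongs to $H^{1/2}$ and does not depend on $e$. Together with (11) and $Q_\delta(F)=o(\delta)$, this proves Point (ii).

## Appendix B  Proof of Lemma 2

Let $\mu$ be the finite measure $|\widehat F|^2d\eta\,d\zeta$. For an invertible matrix $L$ and a function $k\ge0$,
$$\int k\,|\widehat{F\circ L}|^2=|\det L|^{-1}\int k\circ L^T\,d\mu.\tag{12}$$
Thus $J(F\circ S_B)$ and $Q_\delta(F\circ S_B)$ are integrals against $\mu$, with $\kappa$ evaluated at $(\eta+B^T\zeta,\zeta)$. By monotonicity, it suffices to check $Q_\delta=o(\delta)$ along $\delta=2^{-j}$. In particular, $\mathcal N(F)$ is a Borel set.

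If $F\in H^{1/2}$, then $\langle\zeta\rangle$ is $\mu$-integrable and dominates $\delta^{-1}\min(1,\delta\langle\zeta\rangle)^2$. Dominated convergence shows that $\mathcal N(F)$ is empty.

**A bound on tubes.** Let $0<\vartheta\le p$. Let $\nu$ be a compactly supported measure on $\mathbb R^{q\times p}$ that gives mass at most $Cr^{pq-p+\vartheta}$ to every ball of radius $r$. For $\zeta\ne0$, the set $\{B:|\eta+B^T\zeta|\le r|\zeta|\}$ is the $r$-neighbourhood of an affine subspace of dimension $pq-p$. For $r\le1$, its intersection with the support of $\nu$ is covered by $Cr^{-(pq-p)}$ balls of radius $r$. So its mass is at most $Cr^\vartheta$, and this is also true for $r>1$.

Sum over the radii $r=2^j(1+\delta^2|\zeta|^2)^{1/2}/|\zeta|$, $j\ge0$. Since $\vartheta<2p$ and $\kappa_\delta\le1$, we obtain
$$\int\kappa_\delta^p(\eta+B^T\zeta,\zeta)\,d\nu(B)\le C\max(\delta,\langle\zeta\rangle^{-1})^\vartheta.\tag{13}$$
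Lebesgue measure on a bounded set satisfies this with $\vartheta=p$.

**Case $p\ge2$.** Take $\vartheta>1$. By (13), $\int J(F\circ S_B)\,d\nu<\infty$, and
$$\int\sum_{\delta=2^{-j}}\frac{Q_\delta(F\circ S_B)}\delta\,d\nu\le C\int\Big(\sum_{\delta\le1/\langle\zeta\rangle}\delta\langle\zeta\rangle^{2-\vartheta}+\sum_{\delta>1/\langle\zeta\rangle}\delta^{\vartheta-1}\Big)d\mu<\infty,$$
where all sums are over $\delta=2^{-j}$ with $j\ge1$. Hence $\nu(\mathcal N(F))=0$.

By Frostman's lemma ([14, Chapter 8]), a Borel set of dimension greater than $a$ supports a nonzero compactly supported measure that gives mass at most $r^a$ to balls of radius $r$. Therefore $\dim\mathcal N(F)\le pq-p+1<pq$.

**Case $p=1$.** The dimension bound is trivial, and we must prove that $\mathcal N(F)$ is null. By (13), $J(F\circ S_B)<\infty$ for almost every $B$.

On $\{\langle\zeta\rangle\le1/\delta\}$, we have $\kappa_\delta\le2\kappa_0$. The contribution of this region to $Q_\delta/\delta$ thus tends to zero whenever $J<\infty$, by dominated convergence.

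On $\{\langle\zeta\rangle>1/\delta\}$, we have $1+\delta^2|\zeta|^2\le4\delta^2|\zeta|^2$. Cover this region by the sectors $\mathcal Z_k=\{|\zeta_k|\ge|\zeta|/\sqrt q>0\}$. Fix $k$ and all entries of $B$ except $B_k$. On $\mathcal Z_k$, write $\eta+B^T\zeta=\zeta_k(B_k-\beta)$, where $\beta=\beta(\eta,\zeta)$ does not depend on $B_k$. Then
$$\kappa_\delta\le\Big(1+\frac{(B_k-\beta)^2}{4q\delta^2}\Big)^{-1}.$$
Let $\mu_L$ be the image under $\beta$ of the restriction of $\mu$ to $\mathcal Z_k\cap\{\langle\zeta\rangle>L\}$. For $\delta<1/L$, the contribution of the sector to $Q_\delta/\delta$ is at most
$$C\sup_{r>0}r^{-1}\mu_L([B_k-r,B_k+r]).$$
By the Hardy-Littlewood maximal inequality, this exceeds $\varepsilon$ on a set of $B_k$ of measure at most $C\mu_L(\mathbb R)/\varepsilon$. Since $\mu_L(\mathbb R)\to0$ as $L\to\infty$, the upper limit of the contribution is zero for almost every $B_k$. Fubini's theorem completes the proof.

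## Appendix C  Proof of Theorem 1

Since $\Psi$ is Lipschitz, (A1) gives $f\circ\Psi=PF$ with $P=\exp(c\langle\cdot\rangle)$ and $F\in L^2$, for large $c$. Take $B\notin\mathcal N(F)$, and put $g=(P\circ S_B)(F\circ S_B)$. Lemma 1(ii) applies to $a\cdot g$ for every $a\in\mathbb R^n$. By polarization, $\mathbb E[h(\mathbf Z)^{\otimes2}]$ is differentiable at $\Psi\circ S_B$.

Each entry $k$ of $g$ or $g^{\otimes2}$ is also a product $P'F'$ of a tempered factor and an $L^2$ function. Apply (7)-(8) with $v_t=(P'\circ\Theta_t)\varphi_d$, and integrate over $z$. The terms with $\alpha\ne0$ vanish, first for smooth $F'$ and then by density. Thus $t\mapsto\mathbb E[k\circ\Theta_t]$ has first derivative $O(\|e\|)$ and second derivative $O(\|e\|^2)$, and its derivative at zero is linear in $e$. It follows that $\Sigma$ and $\Sigma_u^{tot}$ are differentiable.

The inputs have a positive density, so $\Sigma\ne0$. If $\Sigma_u^{tot}\ne0$, the chain rule applies to both indices. If $\Sigma_u^{tot}=0$, each nonnegative function $a^T\Sigma_u^{tot}a$ is at a minimum, and its derivative vanishes. Both indices are then $o(\|e\|)$, so they are differentiable with derivative zero.

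## Appendix D  Proof of Theorem 2

**Points (i) and (ii).** Write $f=PF$ as above, and put $\mathcal N_f=\{R:B(R)\in\mathcal N(F)\}$. In the coordinates of Section 2.1, this set is contained in $\mathcal N(F)\times\mathbb R^{d_*-pq}$. It is therefore null and has dimension at most $d_*-p+1$. It is empty if $F\in H^{1/2}$.

By (12), a block diagonal linear change of variables alters $J$ and $Q_\delta$ by bounded factors. Hence (2) shows that $F\circ L_R$ is regular for $R\notin\mathcal N_f$, and the argument of Appendix C applies at $L_R$. Finally, $L_{R'}=L_R\circ(\mathrm{id}+e)$, where $e=L_R^{-1}L_{R'}-I\in\mathcal E$ depends smoothly on $R'$.

**Point (iii).** We work in the coordinates $(b,\varrho)$, on a cube $\mathcal C=[-2r_0,2r_0]^{d_*}$ contained in their range. Choose a compact set $E\subset[0,r_0]$ of measure zero and dimension one. The set
$$K_E=E\times\{0\}^{p-1}\times[-r_0,r_0]^{d_*-p}$$
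has dimension $d_*-p+1$.

Let $\mathcal X$ be the set of non-constant bounded continuous scalar models, with the supremum norm. It is open in a Banach space, so it is a Baire space. Write $T_f=1-\Gamma_f/\Sigma_f$, where $\Gamma_f=\mathbb V[\mathbb E(f\mid\mathbf Z)]$.

Let $\mathcal U_k$ be the set of $f\in\mathcal X$ such that, for some $\delta<\min(r_0,1/k)$, the infimum over $R\in K_E$ of the oscillation of $T_f$ on the ball of centre $R$ and radius $\delta$ exceeds $k\delta$. The map $f\mapsto T_f$ is continuous for uniform convergence on $\mathcal C$, so $\mathcal U_k$ is open. For $f\in\bigcap_k\mathcal U_k$, the index is differentiable at no point of $K_E$. In view of Point (i), it suffices to show that each $\mathcal U_k$ is dense.

Fix $f\in\mathcal X$ and a small $\varepsilon\in(0,1)$. Let $\beta_1<\dots<\beta_M$ be a maximal $\delta/2$-separated subset of $E$. Since $E$ is compact and null, $M\delta\to0$ as $\delta\to0$. Take a nonzero continuous function $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$, and set
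$$\psi_\lambda(x,y)=\chi(x_1)\sum_{i=1}^M\chi\big(M(y_1-\beta_ix_1)-i+1\big)\sin\big(\lambda(y_1-\beta_ix_1)\big).$$
For $x_1\ge0$, at most one summand is nonzero, so $|\psi_\lambda|\le1$.

Let $R_i$ and $R_i'$ have the same $\varrho$, with $b=(\beta_i,0,\dots,0)$ and $b=(\beta_i+\tau,0,\dots,0)$ respectively, where $0<\tau<\delta/2$. At either matrix,
$$X_{p+1}-\beta_jX_1=W+(b_1-\beta_j)X_1,$$
with $W$ as in Section 5.2. If $b_1\ne\beta_j$, the $j$th term of $\mathbb E[\psi_\lambda\mid\mathbf Z]$ tends boundedly to zero as $\lambda\to\infty$, by the Riemann-Lebesgue lemma. If $b_1=\beta_j$, it equals $\mathbb E[\chi(X_1)]\,\chi(MW-j+1)\sin(\lambda W)$.

Moreover, $\psi_\lambda\to0$ weakly-* in $L^\infty$. The input densities, and their products with $\mathbb E(f\mid\mathbf Z)$, form compact subsets of $L^1$ as $R$ ranges over $\mathcal C$. So the mean of $\psi_\lambda$ and its covariance with $\mathbb E(f\mid\mathbf Z)$ tend to zero uniformly. For $f'=f+\varepsilon\psi_\lambda$, we conclude that, uniformly in $i$ and $\varrho$ as $\lambda\to\infty$,
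$$\Gamma_{f'}(R_i)\ge\Gamma_f(R_i)+c\varepsilon^2/M+o(1),\qquad\Gamma_{f'}(R_i')=\Gamma_f(R_i')+o(1).$$
Here $c$ depends only on $\chi$ and $\mathcal C$.

The function $\Gamma_f$ is uniformly continuous on $\mathcal C$. Since $f'$ is bounded uniformly in $\lambda$, we also have $|\Sigma_{f'}(R_i)-\Sigma_{f'}(R_i')|\le C\tau$. Taking first $\tau$ small and then $\lambda$ large gives
$$T_{f'}(R_i')-T_{f'}(R_i)\ge\frac{c\,\varepsilon^2}{2M(\|f\|_\infty+1)^2}.$$
This exceeds $k\delta$ if $\delta$ was chosen small enough. Every ball of radius $\delta$ centred in $K_E$ contains such a pair $R_i,R_i'$. Hence $f'\in\mathcal U_k$, as required.

## Appendix E  Proof of Theorem 3

The map $R\mapsto g_R$ is continuous into $L^r(\varphi_d)$ for every finite $r\ge1$. This is clear for continuous $f$ with compact support. The general case follows by approximation, because the input densities are, locally uniformly in $R$, at most $C\exp(-|w|^2/(2d))$.

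So the covariance of $Y_{R,1}$ is continuous in $R$, and its third moments are locally bounded. By Lyapunov's theorem, for every deterministic sequence $R_N\to R$,
$$m^{-1/2}\sum_{i=1}^m(Y_{R_N,i}-\mathbb EY_{R_N,1})\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V[Y_{R,1}]).$$
Condition on the data and use characteristic functions. The corresponding sum at $\widehat R_N$ and the vector $\sqrt N(\widehat R_N-R)$ then converge jointly to independent Gaussian vectors.

By Theorem 2, the map $y(R)=\mathbb EY_{R,1}$ is differentiable at $R$. Hence
$$\sqrt m\,\big(y(\widehat R_N)-y(R)\big)=\sqrt\gamma\,Dy(R)\,\sqrt N(\widehat R_N-R)+o_P(1).$$
If $\Sigma_u^{tot}(R)\ne0$, the delta method for $\mathcal I$ gives Point (i). Otherwise, the first components of $Y_{R,1}$ and of $Dy(R)$ vanish. Then $\sqrt m\,\widehat T_m(\widehat R_N)\to0$ in probability and $\nabla T(R)=0$, which is again Point (i).

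For Point (ii), both Monte Carlo errors are $O_P(m^{-1/2})$, since $\mathcal I$ is locally Lipschitz. Also $\widehat R_N-R=O_P(m^{-1/2})$. Expanding $T$ at $R$ gives the result.

## Appendix F  Proof of Theorem 4

**Upper bound.** For $f\in\mathcal F$, put $F=f\exp(-\langle\cdot\rangle)$. The total mass of $\mu=|\widehat F|^2d\eta\,d\zeta$ is bounded uniformly in $f$. The first two moments of $f(\mathbf X)$ are Lipschitz in $R\in K$, also uniformly in $f$.

Let $R,R'\in K$ with $|R-R'|\le\delta\le\delta_0$, where $\delta_0$ is small. Lemma 1(i), polarization, (2) and (12) give $|T(R')-T(R)|\le\omega(R,\delta)$, where
$$\omega(R,\delta):=C\delta+C\int\min(1,\delta\langle\zeta\rangle)\,\kappa_\delta^p(\eta+B(R)^T\zeta,\zeta)\,d\mu.$$
By Hölder's inequality and (13) with $\vartheta=p$,
$$\int_K\omega(R,\delta)^sdR\le C\delta^s+C\sup_\zeta\ \min(1,\delta\langle\zeta\rangle)^s\max(\delta,\langle\zeta\rangle^{-1})^p\le C\delta^{\min(s,p)}.$$
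For $\delta>\delta_0$, put $\omega=1$. Both $|T(R')-T(R)|\le\omega$ and the final bound remain valid.

The error of $\widehat R_N$ is at most twice that of the empirical second-moment matrix. Markov's inequality therefore gives $\mathbb P_R(|\widehat R_N-R|>tN^{-1/2})\le Ct^{-p-1}$ uniformly on $K$. It follows that
$$\int_K\mathbb E_R|T(\widehat R_N)-T(R)|^sdR\le C\sum_{j\ge0}2^{-j(p+1)}\int_K\omega(R,2^jN^{-1/2})^sdR\le CN^{-\min(s,p)/2}.$$

**Lower bounds.** Fix an interior point $R_0=(b_0,\varrho_0)$ of $K$. Use the model $f_\lambda$ of Section 5.2 as the first output, and set the other outputs to zero. The two types of indices then coincide. By (3), the model belongs to $\mathcal F$ for all $\lambda\ge\lambda_0$, for some $\lambda_0$.

For $R$ near $R_0$, let $R^+$ be obtained by adding $\delta=c_0N^{-1/2}$ to $b_1$. The map $R\mapsto R^+$ preserves Lebesgue measure. By Pinsker's inequality, the laws of the samples under $R$ and $R^+$ are within total variation distance $1/2$ when $c_0$ is small. Integrating $|t-a|^s+|t-a'|^s\ge2^{1-s}|a-a'|^s$ against the minimum of the two laws gives Le Cam's two-point bound ([16]):
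$$\mathbb E_R|\widetilde T-T(R)|^s+\mathbb E_{R^+}|\widetilde T-T(R^+)|^s\ge2^{-s}|T(R^+)-T(R)|^s.\tag{14}$$

First take $\lambda=\lambda_0$. By (3), $T$ is smooth, vanishes at $b=b_0$ and is positive elsewhere. Hence $|\partial T/\partial b_1|\ge c$ on some ball near $R_0$. Integrating (14) over a smaller ball gives the lower bound $cN^{-s/2}$.

Next take $\lambda=C_1/\delta$ and $|b-b_0|\le c_1/\lambda$, with $c_1$ small and $C_1$ large. For large $N$, (3) gives $T(R)\le1/4$ and $T(R^+)\ge3/4$. With $\varrho$ in a fixed neighbourhood of $\varrho_0$, these matrices fill a set of measure at least $c\lambda^{-p}$. Integrating (14) gives the lower bound $cN^{-p/2}$, which completes Point (i). Applying (14) with $s=1$ to one such pair proves Point (ii).
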